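\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\op}[1]{\textsc{#1}}
\newcommand{\lO}{\mathsf{O}}
\newcommand{\lC}{\mathsf{C}}
\newcommand{\fin}{\hfill$\square$\medskip}

\title{A note on the exponential cost of blocks in picker routing\\ and related problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Picker Routing Problem (PRP) asks for a shortest closed walk through given storage locations of a warehouse. In conventional warehouses with $K$ blocks, it is strongly NP-hard and can be solved in time $7^K$ times a polynomial. This note gives an explicit lower bound on the base of the exponential. Under the Strong Exponential Time Hypothesis, for every $c<2+\sqrt2\approx3.41$ there is a fixed conventional geometry, with long subaisles, in which the PRP cannot be solved in time $c^K$ times a polynomial. If cross-aisle segments may have different lengths, the bound rises to $3+\sqrt2\approx4.41$. That value is optimal for randomized algorithms when lengths are written in unary. We also prove NP-hardness for every fixed geometry with positive aisle spacing and subaisle length.
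\end{abstract}

\section{Introduction}

Routing an order picker is a central task of warehouse management and the subject of a large literature (de Koster et al.\ 2007; Masae et al.\ 2020). Most of this literature concerns conventional warehouses, in which cross aisles cut equally spaced parallel aisles into identical blocks. For these layouts, the Picker Routing Problem (PRP) is solved exactly by dynamic programs whose running time is exponential only in the number $K$ of blocks.

Prunet, Absi and Cattaruzza (2023) proved that the PRP is strongly NP-hard when $K$ is unbounded. Their theorem rules out polynomial algorithms unless $\mathrm P=\mathrm{NP}$, but it does not say what one more block must cost. It is compatible with a running time of $1.01^K$, or even $2^{\sqrt K}$, times a polynomial. Their reduction also uses one special geometry, in which walking distances are those of the square lattice.

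We strengthen the theorem in both respects. Under the Strong Exponential Time Hypothesis (SETH), no base below $2+\sqrt2$ is possible in conventional warehouses. This holds even when all spacings are constants, provided that each subaisle has an odd number $L\ge3$ of evenly spaced locations and that their spacing is large enough. NP-hardness itself holds for every fixed geometry with positive aisle spacing and subaisle length. When segments have individual lengths written in unary, we determine the best base for randomized algorithms under SETH: it is $3+\sqrt2$. For conventional warehouses, a gap remains between $2+\sqrt2$ and $3+\sqrt2$.

Section~\ref{sec:def} defines the problem and Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:main} proves the lower bounds for conventional warehouses, Section~\ref{sec:related} treats related problems, and Section~\ref{sec:concl} concludes.

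\section{Problem definition}\label{sec:def}

A warehouse has vertical aisles $1,\dots,A$ and horizontal cross aisles $0,\dots,K$. Block $k$ lies between cross aisles $k-1$ and $k$, and the part of an aisle inside a block is a \emph{subaisle}. The \emph{geometry} of a conventional warehouse consists of the following integers:
\begin{itemize}
\item the distance $D^{aisle}$ between consecutive aisles;
\item the length $\ell$ of a subaisle;
\item the heights $0\le y_1\le\dots\le y_L\le\ell$ of the $L$ locations within each subaisle.
\end{itemize}
We write $\mathcal U(L,M)$ for the evenly spaced geometry with $D^{aisle}=1$, $y_i=iM$ and $\ell=(L+1)M$.

The locations and the intersections of aisles with cross aisles are the vertices of a plane graph, whose edges we call \emph{segments}. An instance $I$ specifies a warehouse, a set of $n\ge1$ locations called \emph{picks}, and a depot at an intersection of cross aisle $0$. Moving the depot away from the cross aisle would only add a constant to every tour. A \emph{tour} is a closed walk through the depot and all picks, and the PRP asks for a shortest tour. This is equivalent to the formulation of Prunet et al.\ (2023) on the complete graph of walking distances. We write $|I|$ for the size of $I$ with all numbers in unary.

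We use two hypotheses of Impagliazzo and Paturi (2001), both taken to cover bounded-error randomized algorithms. SETH implies that there is no $\delta>0$ for which satisfiability of CNF formulas with $N$ variables can be decided in time $2^{(1-\delta)N}$ times a polynomial. The weaker Exponential Time Hypothesis (ETH) excludes time $2^{o(N)}$ times a polynomial.

\section{Earlier complexity results}\label{sec:lit}

\paragraph{Results for the PRP.}
Polynomial algorithms were given by Ratliff and Rosenthal (1983) for one block and by Roodbergen and de Koster (2001) for two. Cambazard and Catusse (2018) and Pansart et al.\ (2018) handle $K$ blocks in time $7^K$ times a polynomial. Dunn et al.\ (2025) show that some configurations can be dropped from such dynamic programs. On the negative side, \c{C}elik and S\"ural (2019) proved NP-hardness with unequal spacings, and Prunet et al.\ (2023) proved strong NP-hardness with equal spacings. We know of no earlier lower bound on the base of the exponential in $K$.

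\paragraph{Results for graphs of bounded width.}
Lokshtanov et al.\ (2018) introduced the scheme that we follow for lower bounds under SETH: assignments of groups of variables are stored in parallel wires and inspected once per clause. Under SETH, the best base for the Hamiltonian Cycle Problem is $2+\sqrt2$ in terms of pathwidth (Cygan et al.\ 2018) and $1+\sqrt2$ in terms of cutwidth (Bojikian et al.\ 2025). For Steiner Tree it is $3$ in terms of cutwidth (Bojikian et al.\ 2023). Our encoding builds on the same ideas, in particular on the fact that a pair of strands can carry one bit of connectivity information.

These lower bounds concern general graphs. Van Geffen et al.\ (2020) obtained planar versions for Independent Set and Dominating Set. A conventional warehouse is more restrictive still: no segment can be deleted or given its own length, and the parameter counts every cross aisle, including those needed only to lay out gadgets.

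\paragraph{Results for grid graphs.}
A grid graph is a finite induced subgraph of the square lattice. Deciding whether it has a Hamiltonian cycle is NP-complete (Itai et al.\ 1982). Under ETH, this cannot be done in time $2^{o(\sqrt n)}$ for graphs with $n$ vertices (de Berg et al.\ 2020). We use these two facts only in Theorem~\ref{thm:every}.

\section{Lower bounds for the PRP in conventional warehouses}\label{sec:main}

Our main result is the following.

\begin{theorem}\label{thm:main}
Assume SETH. For every $c$ with $1<c<2+\sqrt2$ there is an integer $M_0$ such that, for all fixed $M\ge M_0$ and all fixed odd $L\ge3$, the PRP with geometry $\mathcal U(L,M)$ cannot be solved in time $c^K|I|^{O(1)}$.
\end{theorem}

The proof uses four lemmas. Lemma~\ref{lem:embed} embeds an auxiliary graph problem in a warehouse. Lemma~\ref{lem:head} shows that a narrow band of such a graph can compute, and Lemma~\ref{lem:wires} shows that the band can store data in the rows it leaves behind. Lemma~\ref{lem:sat} combines these tools into a reduction from satisfiability. The free links and the case $q=3$ below are needed only in Section~\ref{sec:related}.

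\paragraph{Rung graphs.}
Consider rows $0,\dots,K$ and columns $1,\dots,J$. A \emph{rung} in block $k$ and column $j$ is an edge from $(j,k-1)$ to $(j,k)$, and is either \emph{forced} or \emph{optional}. A \emph{rung graph} has a set of rungs, whose ends are its vertices. In addition, two vertices that are consecutive on a row may be joined by a \emph{link}, which is either \emph{ordinary} or \emph{free}. The \emph{span} is the largest difference between the columns of the two ends of a link.

A \emph{solution} gives each edge a multiplicity. This is $1$ for a forced rung, $0$ or $1$ for an optional rung or an ordinary link, and $0$, $1$ or $2$ for a free link. An edge is \emph{used} if its multiplicity is positive, and a vertex is \emph{visited} if it meets a used edge. We require that:
\begin{itemize}
\item[(S1)] every vertex has even degree, counting multiplicities;
\item[(S2)] the used edges form a connected graph;
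\item[(S3)] every optional rung and every ordinary link has a visited end.
\end{itemize}
This is a variant of the dominating closed trails of Harary and Nash-Williams (1965).

\begin{lemma}\label{lem:embed}
Fix an odd $L\ge3$ and integers $\sigma\ge1$ and $M>4\sigma$. Let $H$ be a rung graph with $K$ blocks, span at most $\sigma$ and a forced rung in block~$1$. One can construct in polynomial time an instance with $K+1$ blocks, and a number $t$, such that $H$ has a solution if and only if some tour has length at most $t$. The instance has geometry $\mathcal U(L,M)$, except that the segments along free links have length $0$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:embed}.}
Draw row $k$ on cross aisle $k$ and column $j$ on aisle $2j$. Each rung becomes a subaisle. Each ordinary link becomes a path of length at most $2\sigma$ whose midpoint is an intersection. Put the depot at the lower end of a forced rung of block~$1$, and choose the picks as follows.
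\begin{itemize}
\item For a forced rung, take all locations of its subaisle.
\item For an optional rung, take the middle location.
\item For an ordinary link, take the lowest location of the subaisle just above its midpoint. We call this subaisle a \emph{marker}.
\end{itemize}
No rung touches the interior of a link, so all these subaisles are distinct.

In any tour, the segments of one subaisle are traversed with the same parity, and the length spent in the subaisle is a multiple of $M$. This length has the following minimum.
\begin{itemize}
\item For a forced rung it is $\ell$, attained only by a single traversal. Indeed, with even multiplicities at most one segment is unused, which costs at least $2LM>\ell$.
\item For an optional rung it is $\ell$, attained by a single traversal or by a round trip from one end to the middle.
\item For a marker it is $2M$, attained only by a round trip from its lower end.
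\item For any other subaisle it is $0$.
\end{itemize}
Let $t$ be the sum of these minima and of the lengths of all ordinary links.

A solution of $H$ gives a tour of length $t$. For each unused optional rung or ordinary link, add a round trip from a visited end to its midpoint. Then add the round trips into the markers and take an Euler tour.

Conversely, consider any tour. Call a subaisle \emph{irregular} if the tour exceeds the minimum there, necessarily by at least $M$. Suppose that no irregular subaisle touches the interior of an ordinary link $e$. Then the tour must reach the midpoint of $e$ along $e$, so it spends at least the length of $e$ on $e$. Equality holds only for a single traversal or for a round trip from one end to the midpoint. A subaisle touches the interiors of at most two links. Hence a tour with $i$ irregular subaisles has length at least $t+i(M-4\sigma)$.

If the length is at most $t$, then $i=0$, all the bounds above are attained, and no other segment of positive length is used. Delete the round trips, as well as any dead ends inside free links. Reduce the multiplicity of each remaining free link to $1$ or $2$, keeping its parity. The result satisfies (S1) and (S2) and contains each forced rung once. Each round trip on a rung or an ordinary link started at a vertex connected to the depot by the remaining edges. That vertex is visited, which gives (S3).
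\fin

\paragraph{Bits.}
Take multiplicities satisfying (S1) and a vertical line that avoids the columns. A row is \emph{odd} at this line if a link of odd multiplicity crosses the line on that row, and \emph{even} otherwise. For $0\le k\le K+1$, let the \emph{bit} $s_k$ be the parity of the number of odd rows among $0,\dots,k-1$. By (S1):
\begin{itemize}
\item[(B1)] $s_0=s_{K+1}=0$, and all bits are $0$ before the first column and after the last;
\item[(B2)] $s_k$ changes across a column exactly when that column has a used rung in block $k$;
\item[(B3)] row $k$ is odd exactly when $s_k\ne s_{k+1}$.
\end{itemize}
Conversely, a choice of used rungs determines the bits by (B2), starting from $0$, and then the parities of the rows by (B3). If the bits end at $0$ and rows are odd only where they have a link, then (S1) holds. We can therefore read a rung graph from left to right as a program acting on the bits. From now on, consecutive vertices of a row are joined by an ordinary link unless we say otherwise.

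\paragraph{Heads.}
A \emph{wall} on an interval of blocks consists of two consecutive columns, each with a forced rung in every block of the interval. It leaves all bits unchanged. A \emph{head} is a sequence of walls with one \emph{step} between any two consecutive walls. The blocks of the current wall are the \emph{cells} of the head, and the rows meeting that wall are its rows.

Table~\ref{tab:steps} lists the steps. Their rungs lie in consecutive columns and, for now, the rows involved belong to both adjacent walls. We also allow an empty step, across which the interval may change. The step \op{xor} is the exclusive-or gadget of Garey, Johnson and Tarjan (1976).

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Step & Rungs in block $k$ & Effect on $s_k$ & Condition\\
\midrule
\op{not}$(k)$ & one forced & negated & none\\
\op{flip}$(k)$ & one optional & negated if used & used, or $s_{k-1},s_k,s_{k+1}$ not all equal\\
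\op{nae}$(k)$ & two forced & none & $s_{k-1},s_k,s_{k+1}$ not all equal\\
\op{xor}$(k)$ & four forced & none & $s_{k-1}\ne s_{k+1}$\\
\op{eq}$(k)$ & none; link of row $k$ omitted & none & $s_k=s_{k+1}$\\
\bottomrule
\end{tabular}
\caption{The steps of a head. Conditions refer to the bits just before the step.}\label{tab:steps}
\end{table}

A head reserves four \emph{anchor} cells, holding $0,0,1,1$, and three scratch cells. A sequence of steps \emph{performs} an operation if two things hold. First, in every solution its effect on the non-scratch cells is one that the operation allows. Second, every allowed effect arises from some choice of optional rungs for which the used edges of the sequence are connected and (S3) holds on its edges.

\begin{lemma}\label{lem:head}
A head can perform the following operations: guess a cell, that is, give it an arbitrary value; permute the contents of its cells; and test any given Boolean condition on its non-scratch cells. The number of steps is bounded by a function of the number of cells.
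\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:head}.}
We first verify the table. By (B3), the bits $s_{k-1},s_k,s_{k+1}$ are all equal exactly when rows $k-1$ and $k$ are both even, and an even ordinary link is unused. Exactly in this case, an unused rung of \op{flip} violates (S3), and the two rungs of \op{nae} lie on an isolated $4$-cycle, which violates (S2).

For \op{xor}, suppose that $s_{k-1}=s_{k+1}$. The three bits are then equal before the first rung or before the second, and again an isolated $4$-cycle appears. If $s_{k-1}\ne s_{k+1}$, exactly one of the two rows is odd. A single path then enters on that row, zigzags through the four rungs, and leaves on the same row. Finally, the condition of \op{eq} follows from (B3).

Thus the conditions are necessary. When they hold, the used edges of a step form paths that end on walls. Condition (S3) also holds, since every link has an end on a forced rung.

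To connect the walls themselves, suppose that two cells $i<j$ have different bits and carry no rung in the step. An odd number of the rows $i,\dots,j-1$ are odd, and no rung of the step leaves this strip. Hence a path of used edges joins the two walls. The same argument joins the two columns of a wall. The sequences below always keep the four anchor values in four cells, and a step has rungs in at most one block. Suitable cells $i$ and $j$ therefore always exist.

\emph{Guessing.} Apply \op{flip}$(k)$ twice. To keep $s_k$, use both rungs. To change it, use exactly one. For at least one of the two values of $s_k$ the three bits are not all equal, and we leave unused the rung that is reached with this value.

\emph{Permuting.} To copy a bit into an adjacent cell, guess that cell and apply \op{eq}. To copy it into a cell at distance two, guess that cell, apply \op{xor} to the block in between, and negate the cell. Copying lets a scratch cell move anywhere. Next to a scratch cell, two contents are exchanged by three copies:
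\[
(x,y,*)\to(x,y,x)\to(y,y,x)\to(y,x,x).
\]
These moves generate all permutations.

\emph{Testing.} Write the condition in conjunctive normal form. A clause $x_1\vee\dots\vee x_p$ of literals holds if and only if there are bits $t_0=0,t_1,\dots,t_p=1$ such that, for each $i$, the bits $t_{i-1},x_i,\neg t_i$ are not all equal. Indeed, if all literals are false then all $t_i$ are forced to be $0$, and otherwise $t_i=t_{i-1}\vee x_i$ works. Guess the $t_i$ successively in two of the scratch cells. Check each triple with \op{nae}, after permutations and negations that are then undone. Compare $t_0$ and $t_p$ with anchors using \op{eq}.
\fin

By guessing and then testing, a head can compute any Boolean function of its data into a spare cell. Guesses and tests leave the other data unchanged, whatever values the anchors hold.

A head is joined to its past and future by walls, so it remembers only one bit per row. To store more, we encode part of the information in the way rows are connected and visited.

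\paragraph{The code.}
Fix $q\in\{2,3\}$ and a length $g$. The \emph{digits} are $1,2$ if $q=2$, and $0,1,2$ if $q=3$. Put $\tau=5-q$. Consider words of length $g$ made of digits and the letters $\lO,\lC$. A word is \emph{admissible} if deleting its digits leaves a concatenation of pairs $\lO\lC$ and $\lC\lC$.

The \emph{complement} $\bar w$ of an admissible word $w$ replaces each digit $d$ by $\tau-d$ and exchanges the pairs $\lO\lC$ and $\lC\lC$. The \emph{weight} of $w$ is the sum of its digits plus its number of pairs $\lC\lC$. The number of admissible words is
\[
\sum_{j}\binom{g}{2j}2^jq^{g-2j}=\frac{(q+\sqrt2)^g+(q-\sqrt2)^g}{2},
\]
and weights lie in $\{0,\dots,2g\}$. So there is a set $\mathcal W$ of admissible words, all of the same weight, with
\begin{equation}\label{eq:code}
|\mathcal W|\ge\frac{(q+\sqrt2)^g}{4g+2}.
\end{equation}

\paragraph{Writers and readers.}
Suppose that the data of a head specify an admissible word, and that its $g+2$ lowest cells are spare. A \emph{writer} releases the $g$ lowest rows of the head, from bottom to top. Each row leaves through a \emph{port} that carries one symbol of the word (Figure~\ref{fig:port}).

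\begin{figure}[h]
\centering
\begin{tikzpicture}[xscale=1.1,yscale=.9]
\fill[gray!15] (0,2) rectangle (10,2.7);
\node at (5,2.35) {head};
\foreach \y/\lab in {0/r,1/r+1,2/r+2}
 {\draw (0,\y)--(10,\y); \node[left] at (0,\y) {row $\lab$};}
\foreach \x in {1,3,5,7,9} \draw[fill=gray!50] (\x-.25,1) rectangle (\x+.25,2);
\foreach \x/\num in {2/1,4/2,8/3}
 {\draw[dashed] (\x,0)--node[right]{$a_{\num}$}(\x,1);
  \fill (\x,0) circle (1.5pt) node[below]{$u_{\num}$};}
\draw[dashed] (6,1)--node[right]{$b$}(6,2);
\draw[very thick] (8,0)--node[below]{wire}(10,0);
\end{tikzpicture}
\caption{The port of row $r$. Dashed rungs are optional. Dark boxes are the \op{xor} steps with which the head reads $s_{r+1}$.}\label{fig:port}
\end{figure}

When the port of row $r$ begins, row $r$ is odd, row $r+1$ is even, and the lowest row of the head is $r+2$. For the first port, the head arranges this as follows. It copies $s_r$ into its lowest cell by a guess and \op{eq}$(r)$, sets $s_{r+1}=s_{r+2}=\neg s_r$, and leaves these two cells out of the next wall.

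The port has four optional rungs, each forming a step of its own, in the order $a_1,a_2,b,a_3$. The rungs $a_i$ lie in block $r+1$ and have lower ends $u_i$. The rung $b$ lies in block $r+2$. The link leaving $u_3$ to the right is the \emph{wire}. It is ordinary if $q=2$ and free if $q=3$.

Before $a_1$, and after each of the four rungs, the head records two bits by copying them into its lowest cell $r+3$. It obtains $s_{r+2}$ with \op{eq}$(r+2)$ and $s_{r+1}$ with \op{xor}$(r+2)$. The analysis of \op{xor} still applies, although row $r+1$ is outside the head. In particular:
\begin{itemize}
\item if row $r+1$ is odd, its path passes through the four rungs and meets no wall;
\item if row $r+1$ is even, the four rungs lie on a path between two walls.
\end{itemize}
Just before $b$, the head makes row $r+2$ odd by setting $s_{r+3}=\neg s_{r+2}$. By (B2), the recorded bits tell the head which of the four rungs are used. It tests that they are those prescribed for the current symbol:
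\[
\begin{array}{c|ccccc}
\text{symbol}&0&1&2&\lC&\lO\\\hline
\text{used rungs}&a_1&a_2&a_3&b&a_2,b,a_3
\end{array}
\]
In all five cases, row $r+1$ is odd afterwards. To prepare the next port, the head sets $s_{r+3}=s_{r+2}$ and drops cell $r+3$. After the last port, it instead extends its next wall down to row $r+1$.

The writer begins and ends by guessing all its spare and scratch cells, and it preserves the data of the head. A \emph{reader} is the left--right mirror image of a writer. Conditions (S1)--(S3) are invariant under this reflection. So a reader also preserves the data and forces its ports to carry the specified word, and it enlarges the head by $g$ rows. Reflecting top and bottom gives writers and readers on the upper side of a head. This reflection also respects the bits, because the total number of odd rows is even.

A writer \emph{faces} a later reader if their ports share the same $g$ wires.

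\begin{lemma}\label{lem:wires}
Let $v,w\in\mathcal W$, and let a writer carrying $w$ face a reader carrying $\bar v$. In every solution, $v=w$. Conversely, if $v=w$, the wires can be given multiplicities such that (S1) and (S3) hold on both gadgets and all their used edges are connected to walls.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:wires}.}
Call the path that enters a port on row $r$ the \emph{carrier}. The five symbols have the following effects.
\begin{itemize}
\item For a digit $d$, the carrier visits $u_1,\dots,u_{d+1}$, climbs $a_{d+1}$ and leaves the port on row $r+1$. It meets no wall, and the wire is even.
\item For $\lC$, the carrier continues into the wire, which is odd. A new carrier comes from a wall down $b$.
\item For $\lO$, the carrier climbs $a_2$ and $b$ and ends on a wall. A new carrier comes from the wire, which is odd, and climbs $a_3$.
\end{itemize}
The first carrier of a gadget starts on a wall, and the last one ends on a wall.

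Consider a solution. Each wire has a single parity, so $w$ and $v$ have their digits in the same positions, and hence also their pairs. We claim that the digits $d,d'$ at the two ends of an even wire satisfy $d+d'\ge\tau$.

If $q=2$ and $d=d'=1$, neither end of the wire is visited, which violates (S3). If $q=3$ and $d+d'<2$, one digit is $0$ and the other is at most $1$. On the side of the $0$, the vertex $u_2$ is unvisited, so (S3) for the link $u_2u_3$ forces $u_3$ to be visited. Only the wire can visit it. But the wire then meets no other used edge, which violates (S2). This proves the claim, so each digit of $w$ is at least the corresponding digit of $v$.

Next, no pair is $\lO\lC$ on both sides. Otherwise its two wires and the two carriers between them form a cycle that meets no wall. The only other used edges that can touch this cycle are free wires between the two rows of the pair. The other end of such a wire is on the cycle or meets no further used edge. This again violates (S2). Hence, wherever $v$ has a pair $\lC\lC$, so does $w$. Since $v$ and $w$ have the same weight, $v=w$.

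Conversely, let $v=w$. The two gadgets agree on the parity of every wire. Give odd wires multiplicity $1$. Give an even wire multiplicity $2$ if its digits are $0$ and $2$, and multiplicity $0$ otherwise. Then (S1) holds.

We check (S3) on the edges of a port.
\begin{itemize}
\item Each link on row $r+1$ has an end on a forced rung.
\item The vertex $u_1$ is always visited, which covers $a_1$ and the links at $u_1$.
\item A carrier visits an end of $a_2$ and an end of $a_3$ in all five cases.
\item The upper end of $b$ is visited, since row $r+2$ is odd just before it.
\item The link $u_2u_3$ is covered by $u_2$, except for the digit $0$. In that case the doubled wire visits $u_3$.
\item An unused ordinary wire has digits $1$ and $2$, so one of its ends is visited.
\end{itemize}

Finally, every pair is $\lC\lC$ on one of the two sides. On that side, the carriers entering its two wires both start on walls. So all odd wires are connected to walls. So are all carriers, since each ends on a wall or in an odd wire. A doubled wire meets the carrier on the side of its digit $2$.
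\fin

\begin{lemma}\label{lem:sat}
Let $q\in\{2,3\}$ and $1<c<q+\sqrt2$. There are constants $\gamma<1/\log_2c$ and $\sigma$ for which the following holds. A CNF formula with $N$ variables can be transformed in polynomial time into a rung graph that has a solution if and only if the formula is satisfiable. The graph has at most $\gamma N+O(1)$ blocks, span at most $\sigma$ and a forced rung in block~$1$. If $q=2$, it has no free link.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:sat}.}
Let $\beta=\lfloor\log_2|\mathcal W|\rfloor$. By~\eqref{eq:code}, we can fix $g$ so large that
\[
\gamma=\frac{g+1}{\beta}<\frac1{\log_2c}.
\]
Fix an injection $\alpha\mapsto w(\alpha)$ from $\{0,1\}^\beta$ to $\mathcal W$. Let $f$ be a number of cells sufficient for an assignment $\alpha$, a \emph{flag} bit, the anchors and the work space of writers and readers. It depends only on $g$.

Put $m=f+1$ and $z=\lceil N/(m\beta)\rceil$. After adding dummy variables, split the variables into $zm$ groups of size $\beta$. Split the rows into $z$ \emph{zones} of $mg+f+1=m(g+1)$ consecutive rows. The total number of rows is at most $\gamma N+O(1)$. Each zone has its own head and is responsible for $m$ groups. At rest, the head occupies $f+1$ rows, and the other rows of the zone form $m$ \emph{bundles} of $g$ wires, one for each group.

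To \emph{pass} an adjacent bundle, a head guesses $\alpha$ and absorbs the bundle with a reader carrying $\overline{w(\alpha)}$. It then shifts its data by $g$ cells in the direction of travel. Finally, it releases a new bundle behind it with a writer carrying $w(\alpha)$. Each writer will face the reader that later absorbs its bundle.

The graph starts with a column that sets two anchors in each zone to $1$ by forced rungs. This column is followed by a wall on all blocks. The graph ends with the mirror image of these three columns. In between, the heads work in parallel, in \emph{rounds}.
\begin{enumerate}
\item In the first round, each head starts on its whole zone and writes $m$ bundles with guessed assignments. Heads of odd-numbered zones end at the top of their zone, and the others end at the bottom.
\item In each middle round, each head passes its $m$ bundles and so moves to the other end of its zone. Two heads that are then adjacent \emph{meet}: for a while they use common walls, which also cover the block between them, and act as one head. They replace both flags by their disjunction and preserve all other data, including the bit of that block.
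\item Each clause is assigned $z+1$ consecutive middle rounds. All flags are set to $0$ at their start. Whenever a head passes a bundle whose assignment satisfies the clause, it sets its flag to $1$. At the end, the head of zone~$1$ tests that its flag is $1$.
\item In the last round, each head reads its bundles without rewriting them and resets its cells to their initial values. All bits therefore end at $0$.
\end{enumerate}
Meetings alternate between the pairs of zones $(1,2),(3,4),\dots$ and $(2,3),(4,5),\dots$. A flag raised in the first round of a clause thus reaches zone~$1$ within the $z+1$ rounds.

By Lemma~\ref{lem:head}, the work of a head in one round needs a number of columns bounded in terms of $g$ alone. Inserting empty columns, we give all rounds the same constant length $T$ and align the meetings. Every row has a vertex in every round, so the span is at most $\sigma=2T$. The number of rounds is polynomial, and so is the construction time.

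In a solution, Lemma~\ref{lem:wires} shows that each group keeps the same assignment in all rounds. The flag tests show that these assignments satisfy every clause.

Conversely, take a satisfying assignment and use it for all guesses of groups. All tests succeed. By Lemmas~\ref{lem:head} and~\ref{lem:wires}, the remaining choices can be made so that (S1) and (S3) hold and every used edge is connected to a wall. The anchors connect consecutive walls of each head, including across the steps of ports. All heads start from the same first wall, so (S2) holds.
\fin

\paragraph{Proof of Theorem~\ref{thm:main}.}
Apply Lemma~\ref{lem:sat} with $q=2$, and put $M_0=4\sigma+1$. There are no free links, so Lemma~\ref{lem:embed} gives a PRP instance with geometry $\mathcal U(L,M)$, polynomial size and at most $\gamma N+O(1)$ blocks. An algorithm running in time $c^K|I|^{O(1)}$ would decide satisfiability in time $2^{(\gamma\log_2c)N}$ times a polynomial. Since $\gamma\log_2c<1$, this contradicts SETH.
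\fin

The reduction is polynomial and uses bounded distances, so it also implies strong NP-hardness. Since it has $K=O(N)$, it gives a bound under the weaker hypothesis as well. This bound matches the known algorithms up to the constant in the exponent.

\begin{corollary}\label{cor:eth}
Assume ETH. For all sufficiently large fixed $M$ and all fixed odd $L\ge3$, the PRP with geometry $\mathcal U(L,M)$ cannot be solved in time $2^{o(K)}|I|^{O(1)}$.
\end{corollary}

Lemma~\ref{lem:embed} needs long subaisles to prevent vertical shortcuts to the markers. Hardness alone needs no such assumption, as the following modification of the reduction of Prunet et al.\ (2023) shows.

\begin{theorem}\label{thm:every}
For every fixed geometry with $D^{aisle}>0$ and $\ell>0$, the PRP is strongly NP-hard. Under ETH, it cannot be solved in time $2^{o(\sqrt n)}|I|^{O(1)}$, where $n$ is the number of picks.
\end{theorem}

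\paragraph{Proof of Theorem~\ref{thm:every}.}
Let $\Gamma$ be a grid graph with $n\ge3$ vertices, which we may assume connected. Put $\mu=\ell D^{aisle}$ and map each vertex $(i,j)$ to the point $\mu(2i+j,\,2j-i)$. Translate the images so that the leftmost lie on aisle $1$ and the lowest on cross aisle $0$. They are then intersections of a warehouse with $O(n)$ aisles and blocks. Place a pick at height $y_1$ above each image, and put the depot at one of the lowest images, below a pick $v$.

Adjacent vertices give picks at Manhattan distance $3\mu$. These picks lie in different blocks, so $3\mu$ is also their walking distance. Non-adjacent vertices give picks at Euclidean distance at least $\sqrt{10}\,\mu>3\mu$.

A Hamiltonian cycle of $\Gamma$ therefore gives a tour of length $3\mu n+2y_1$. Conversely, the Manhattan distance from the depot to a pick $u$ is $y_1+\|u-v\|_1$. By the triangle inequality, any tour has length at least $2y_1$ plus the Manhattan length of some cycle through the $n$ picks. If the tour has length at most $3\mu n+2y_1$, all consecutive picks on this cycle are adjacent in $\Gamma$. Both claims now follow from the results on grid graphs stated in Section~\ref{sec:lit}.
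\fin

\section{Results for related problems}\label{sec:related}

\paragraph{The PRP with segment-dependent lengths.}
In the \emph{weighted PRP}, each segment has its own nonnegative integer length, for instance to model congestion. For this variant we determine the base exactly.

\begin{theorem}\label{thm:weighted}
Consider the weighted PRP with lengths written in unary.
\begin{itemize}
\item[(a)] Under SETH, it cannot be solved in time $c^K|I|^{O(1)}$ for any $c<3+\sqrt2$.
\item[(b)] A randomized algorithm computes its optimal value in time $(3+\sqrt2)^K|I|^{O(1)}$. The answer is never too small, and it is correct with probability at least $1/2$.
\end{itemize}
\end{theorem}

Part (b) shows that part (a) is tight, and it applies to conventional warehouses too. Its proof combines known tools: counting modulo $2$ as in Cut\&Count (Cygan et al.\ 2011), and the height representation of planar loops from statistical mechanics (Pasquier 1987).

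\paragraph{Proof of Theorem~\ref{thm:weighted}.}
For (a), repeat the proof of Theorem~\ref{thm:main} with $q=3$. The segments of length $0$ can be avoided if desired. Multiply all lengths by an integer $Q$ larger than twice the number of segments, replace $0$ by $1$, and use the threshold $Qt+Q-1$. This preserves the answer, because some shortest tour uses each segment at most twice.

For (b), cover the warehouse by a rectangular array of tiles, one around each vertex, so that each segment crosses the common side of two tiles. A \emph{pattern} of a tile marks $0$, $1$ or $2$ points on each side crossed by a segment, and joins the marked points in pairs by disjoint arcs. We take patterns up to deformation, so each tile has a bounded number of them. The pattern must be nonempty if the tile contains a pick or the depot.

A \emph{drawing} chooses one pattern per tile, with agreement on common sides. It is a family of disjoint closed curves. Its length counts each segment once per marked point.

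A drawing with a single curve gives a tour of the same length. Conversely, take a shortest tour that uses each segment at most twice, and choose any patterns with these multiplicities. If there are several curves, then by connectivity some tile contains arcs of two different curves. Two such arcs border a common piece of the tile, and reconnecting them inside that piece merges their curves. Repeating this shows that the optimum is the least length of a drawing with a single curve.

Label the regions of a drawing with $-1$, $0$ or $1$, so that the outer region has label $1$ and labels differ by exactly $1$ across each curve. Regions at odd nesting depth must have label $0$. Each bounded region at even depth can independently have label $1$ or $-1$. If there are $h$ regions of the latter kind, the drawing has $2^h$ labelings.

Let $\chi$ be the Euler characteristic of the union of the regions labeled $0$. It equals the number of these regions minus $h$. A drawing has a single curve exactly when $h=0$ and $\chi=1$. Hence, modulo $2$, counting labeled drawings with $\chi=1$ amounts to counting drawings with a single curve. Moreover, $\chi$ is a sum of local terms. Among the objects labeled $0$, it is the number of pieces of tiles, minus the number of intervals on sides, plus the number of corners.

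Let $P$ be the number of pairs consisting of a tile and one of its patterns. Give each pair an independent uniform weight in $\{1,\dots,2P\}$. The isolation lemma (Mulmuley et al.\ 1987) states that, with such weights, any nonempty family of subsets of a $P$-element set has a unique lightest member with probability at least $1/2$. We apply it to the shortest single-curve drawings. For each length and each weight, compute the parity of the number of labeled drawings with $\chi=1$. Return the least length with an odd count, or $+\infty$ if there is none. This answer has the stated guarantees.

To compute the parities, add the tiles aisle by aisle, from bottom to top, requiring labels to agree on common sides. A state records the partial length, weight and value of $\chi$, which take polynomially many values. It also records the marked points and labels along the frontier of the processed tiles. Each state has a bounded number of extensions to the next tile.

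At most $K+2$ segments cross the frontier. The labels along it form a walk on the path $-1,0,1$ that starts at $1$ and makes $0$, $1$ or $2$ moves at each of these segments. The adjacency matrix $B$ of this path is symmetric, with eigenvalues $0$ and $\pm\sqrt2$. The number of possible frontiers is therefore at most
\[
\sqrt3\,\|I_3+B+B^2\|^{K+2}=\sqrt3\,(3+\sqrt2)^{K+2},
\]
where $I_3$ is the identity matrix and the norm is the spectral norm. This gives the running time.
\fin

\paragraph{Order batching and prize collecting.}
Prunet et al.\ (2023) transfer their theorem to problems that contain the PRP. The same transfers keep the warehouse unchanged, so they preserve our bounds. The Order Batching Problem with a single order is the PRP. So is the prize-collecting PRP when each pick has prize $1$ and a total prize of $n$ is required.

\begin{corollary}
Theorems~\ref{thm:main} and~\ref{thm:every} and Corollary~\ref{cor:eth} also hold, under the same hypotheses, for the Order Batching Problem and for the prize-collecting PRP.
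\end{corollary}

\section{Conclusion}\label{sec:concl}

Under SETH, no exact algorithm for the PRP in conventional warehouses has a base below $2+\sqrt2$ in the number of blocks. With segment-dependent lengths in unary, the best base for randomized algorithms is exactly $3+\sqrt2$. An algorithm that improves on $3+\sqrt2$ for conventional warehouses would thus have to exploit their regular lengths.

We have not determined the best base in the conventional case. The spacing $M_0$ in Theorem~\ref{thm:main} is also very large, so the theorem limits general algorithms and says little about any particular realistic layout. Finally, the algorithm of Theorem~\ref{thm:weighted} is randomized and its polynomial factor depends on the lengths. We do not know whether its base can be reached without these two restrictions.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
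\item Bojikian, N., Chekan, V., Hegerfeld, F., and Kratsch, S. (2023). Tight bounds for connectivity problems parameterized by cutwidth. \emph{STACS 2023}. arXiv:2212.12385.
\item Bojikian, N., Chekan, V., and Kratsch, S. (2025). Tight bounds for some classical problems parameterized by cutwidth. arXiv:2502.15884.
\item Cambazard, H. and Catusse, N. (2018). Fixed-parameter algorithms for rectilinear Steiner tree and rectilinear traveling salesman problem in the plane. \emph{European Journal of Operational Research}, 270(2):419--429.
\item \c{C}elik, M. and S\"ural, H. (2019). Order picking in parallel-aisle warehouses with multiple blocks: complexity and a graph theory-based heuristic. \emph{International Journal of Production Research}, 57(3):888--906.
\item Cygan, M., Kratsch, S., and Nederlof, J. (2018). Fast Hamiltonicity checking via bases of perfect matchings. \emph{Journal of the ACM}, 65(3).
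\item Cygan, M., Nederlof, J., Pilipczuk, M., Pilipczuk, M., van Rooij, J., and Wojtaszczyk, J. (2011). Solving connectivity problems parameterized by treewidth in single exponential time. \emph{FOCS 2011}. arXiv:1103.0534.
\item de Berg, M., Bodlaender, H., Kisfaludi-Bak, S., Marx, D., and van der Zanden, T. (2020). A framework for exponential-time-hypothesis-tight algorithms and lower bounds in geometric intersection graphs. \emph{SIAM Journal on Computing}, 49(6). arXiv:1803.10633.
\item de Koster, R., Le-Duc, T., and Roodbergen, K. J. (2007). Design and control of warehouse order picking: a literature review. \emph{European Journal of Operational Research}, 182(2):481--501.
\item Dunn, G., Charkhgard, H., Eshragh, A., and Stojanovski, E. (2025). Double traversals in optimal picker routes for warehouses with multiple blocks. arXiv:2501.14123.
\item Garey, M. R., Johnson, D. S., and Tarjan, R. E. (1976). The planar Hamiltonian circuit problem is NP-complete. \emph{SIAM Journal on Computing}, 5(4):704--714.
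\item Harary, F. and Nash-Williams, C. St. J. A. (1965). On Eulerian and Hamiltonian graphs and line graphs. \emph{Canadian Mathematical Bulletin}, 8:701--709.
\item Impagliazzo, R. and Paturi, R. (2001). On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences}, 62(2):367--375.
\item Itai, A., Papadimitriou, C. H., and Szwarcfiter, J. L. (1982). Hamilton paths in grid graphs. \emph{SIAM Journal on Computing}, 11(4):676--686.
\item Lokshtanov, D., Marx, D., and Saurabh, S. (2018). Known algorithms on graphs of bounded treewidth are probably optimal. \emph{ACM Transactions on Algorithms}, 14(2).
\item Masae, M., Glock, C. H., and Grosse, E. H. (2020). Order picker routing in warehouses: a systematic literature review. \emph{International Journal of Production Economics}, 224:107564.
\item Mulmuley, K., Vazirani, U. V., and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. \emph{Combinatorica}, 7(1):105--113.
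\item Pansart, L., Catusse, N., and Cambazard, H. (2018). Exact algorithms for the order picking problem. \emph{Computers \& Operations Research}, 100:117--127.
\item Pasquier, V. (1987). Two-dimensional critical systems labelled by Dynkin diagrams. \emph{Nuclear Physics B}, 285:162--172.
\item Prunet, T., Absi, N., and Cattaruzza, D. (2023). A note on the complexity of the picker routing problem in multi-block warehouses and related problems. arXiv:2312.01857.
\item Ratliff, H. D. and Rosenthal, A. S. (1983). Order-picking in a rectangular warehouse: a solvable case of the traveling salesman problem. \emph{Operations Research}, 31(3):507--521.
\item Roodbergen, K. J. and de Koster, R. (2001). Routing order pickers in a warehouse with a middle aisle. \emph{European Journal of Operational Research}, 133(1):32--43.
\item van Geffen, B., Jansen, B., de Kroon, A., and Morel, R. (2020). Lower bounds for dynamic programming on planar graphs of bounded cutwidth. \emph{Journal of Graph Algorithms and Applications}, 24(3). arXiv:1806.10513.
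\end{list}

\end{document}
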